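# On the best accuracy and convergence rate of a sampled chain of integrators subject to unmatched perturbations and jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of $n\ge2$ integrators is controlled through a zero-order hold of nominal period $h$, and each update may be late by an unpredictable amount of at most $\eta h$. We determine the worst-case limits of performance over all deterministic causal controllers, with no bound on the input. Put $L=\log(1/\eta)$. Any positive jitter excludes hyperexponential convergence uniform over the schedules: for small $\eta$, the best decay rate is $(L+O(\log L))/(nh)$, uniformly in $n$. For a perturbation of unit amplitude in the first equation, we find the best ultimate bound on $x_1$ up to a factor that tends to one as $n\to\infty$ and $\eta\to0$. It is asymptotic to $0.3800\ldots nh$ if $\eta\le e^{-n}$, and to $2n^2h/(\pi^2L)$ if $1\ll L\ll n$, with an explicit transition between these regimes. Each limit is approached by a linear controller that is input-to-state stabilizing.

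## 1. Introduction

Growing feedback gains give a chain of integrators two attractive properties in continuous time. Initial conditions are forgotten faster than exponentially [2], and $x_1$ tends to zero despite bounded unmatched perturbations [1, 3]. Labbadi and Efimov [1] also apply the implicit Euler method to their closed loop. They state that the resulting recursion is input-to-state stable (ISS), and hyperexponentially stable when unperturbed. The first rows of its limit matrices vanish, so its first component still tends to zero under bounded perturbations, as their simulation shows.

That recursion approximates a closed loop; it does not describe a plant driven by a held input. Three questions arise for such a plant.

- **(i) Convergence rate.** Deadbeat control is available with a perfect clock. Which rate survives when future sampling instants are uncertain?
- **(ii) Unmatched perturbations.** An error of order $h$ is unavoidable. How does its coefficient depend on the length of the chain?
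- **(iii) Clock precision.** How much jitter can be tolerated before this coefficient increases?

Sampling creates nonminimum-phase zeros [4]. The limits imposed by periodic sampling on quadratic tracking costs are known for linear time-invariant controllers [5]. Worst-case lower bounds for all causal controllers were obtained for one and two integrators with matched Lipschitz perturbations in [6, 7], and we borrow their comparison of mirrored perturbations. For uncertain schedules there are many stability tests and stabilizing designs [8, 9]. For an uncertain input *gain*, the logarithm of the inverse relative uncertainty measures how much instability can be overcome [10, 11]. We are not aware of sharp answers to (i)–(iii) for chains of arbitrary length.

This paper answers (i) for small jitter in Theorem 1, and (ii) and (iii) for long chains and small jitter in Theorem 2. Corollary 1 gives the order of the best accuracy for every $n\ge2$ and $\eta\le1/2$. In particular, any fixed positive jitter changes that order from $nh$ to $n^2h$. These results bound what any digital realization can retain of the properties in [1].

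The use of Poisson integrals follows the Bode tradition. Feeding an implementation error back through a minimum-phase filter is the idea of noise shaping [12]. The main additional work is to treat timing errors, which move the knots of the input off the grid, with losses that do not grow with $n$.

## Notation

- $N=n+1$, $\langle t\rangle=\max(t,0)^n/n!$, and $\mathrm i$ is the imaginary unit.
- $\hat g(\xi)=\int g(t)e^{-\mathrm i\xi t}dt$, and $\mathcal Lg$ is the Laplace transform.
- For $f$ on the unit circle, $\|f\|_{C^j}$ is the norm of $\theta\mapsto f(e^{\mathrm i\theta})$, and $\mathcal Tf(t)=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{\mathrm i\theta})e^{\mathrm it\theta}d\theta$.
- *Rapidly decreasing* means decreasing faster than every negative power.
- The positive constants $c,C,C_j$ do not depend on $n$, $\eta$ or $\omega$. In Section 6 they may depend on a fixed parameter $\delta$. The constant $C_*$ may depend on the controller.

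## 2. Preliminaries

### 2.1. Stability notions

A closed loop has *rate $\alpha$* if, in the absence of perturbations, $e^{\alpha t}\|x(t)\|$ is bounded for each $x(0)$, uniformly in $t\ge0$ and in the sampling schedule. A hyperexponential estimate in the sense of [1, 2], valid for all schedules, implies every rate $\alpha>0$.

We call the loop ISS if $\|x(t)\|\le\beta(t)\|x(0)\|+C_*\|d\|_\infty$ for all schedules and bounded perturbations $d$, where $\beta$ is bounded and tends to zero.

### 2.2. Auxiliary properties

We use three classical inequalities, the second being the Carlson–Beurling inequality:

$$\sum_{j\in\mathbb Z}|\mathcal Tf(j)|\le C\|f\|_{C^1},\qquad \|g\|_1^2\le C\|\hat g\|_2\|\hat g'\|_2,\qquad (1+t^2)|g(t)|\le\|\hat g\|_1+\|\hat g''\|_1. \tag{1}$$

For a real, even, integrable, $2\pi$-periodic function $\varphi$, put

$$\mathcal H\varphi(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{\mathrm i\theta}+z}{e^{\mathrm i\theta}-z}\,\varphi(\theta)\,d\theta .$$

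In the unit disc its real part is the Poisson integral of $\varphi$. Boundary values are taken from inside.

**Lemma 1.** *Let $0<\omega<\pi$ and $\Gamma=\{e^{\mathrm i\theta}:|\theta|\le\omega\}$.*

*(a) Suppose $\varphi$ is smooth and $|\varphi^{(j)}(\theta)|\le C_j(\omega+|\theta|)^{-j}$ for $|\theta|\le\pi$, $j\ge1$. Then $\mathcal H\varphi$ is smooth on the closed disc, and $|\partial_\theta^j\mathcal H\varphi(e^{\mathrm i\theta})|\le C_j'\omega^{-j}$ for $j\ge1$.*

*(b) Suppose $\varphi$ is nonincreasing on $(0,\pi]$, vanishes on $[\omega,\pi]$, and has mean $\bar\varphi$. Then $\mathcal H\varphi$ is holomorphic off $\Gamma$, with $|(\mathcal H\varphi)'(z)|\le2\bar\varphi/\operatorname{dist}(z,\Gamma)^2$. Moreover, $\mathcal H\varphi(-r)\le\bar\varphi$ for $r\ge0$, and $\mathcal H\varphi(-r)\ge(1-2r)\bar\varphi$ for $0\le r\le1$.*

*Proof.* (a) By Parseval's identity, the $j$th boundary derivative has $L^2$ norm $\sqrt2\|\varphi^{(j)}\|_2=O(\omega^{1/2-j})$. Its real and imaginary parts have mean zero, so $\|f\|_\infty^2\le2\|f\|_2\|f'\|_2$ applies to them.

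(b) The derivative bound follows by differentiating the kernel. At $z=-r$ the real part of the kernel is $(1-r^2)/(1+2r\cos\theta+r^2)$, which is nonpositive for $r\ge1$. For $r<1$ it is at least $1-2r$, has mean one, and is nondecreasing in $|\theta|$. Chebyshev's integral inequality then gives the upper bound. ∎

For a continuous function $g$ on $[0,1]$, define

$$p_g(0)=g(0),\qquad p_g(t)=\frac{\sin\pi t}{\pi}\int_0^1g(r)r^{t-1}dr\quad(t>0).$$

Let $f$ be holomorphic in the disc and continuous on its closure, apart from a possible pole at $a\in(0,1)$, and let $g(r)=f(-r)$. Cauchy's theorem in the disc slit along $[-1,0]$ gives

$$\mathcal Tf(t)=p_g(t)+\operatorname{Res}_{z=a}f(z)z^{t-1},\qquad t\ge0. \tag{2}$$

For $t=0$, the term $p_g(0)$ is the residue at the origin.

**Lemma 2.** *Let $0<\eta\le1/2$ and $S=\{0,\eta,1,2,\dots\}$. Suppose $|b_s|\le2$ for $s\in S$ and $\max(|b_0|,|b_\eta|)\ge1/2$. If $0\le g\le4g(0)$ and $f_1$ is $C^1$ on the circle, then*

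$$\max_{i\in\{0,1\}}\Big|\sum_{s\in S}b_s\,(p_g-\mathcal Tf_1)(s+i)\Big|\ge\frac{\eta}{32}\int_0^1g(r)r^\eta dr-C\|f_1\|_{C^1}.$$

*Proof.* By (1), $\mathcal Tf_1$ contributes at most $C\|f_1\|_{C^1}$. The function $p_g$ vanishes at the positive integers. If $|b_\eta|\ge1/16$, take $i=1$ and use $\sin(\pi\eta)/\pi\ge\eta/2$. Otherwise $|b_0|\ge1/2$, and we take $i=0$. Since $|p_g(\eta)|\le4g(0)$, the contribution of $p_g$ has modulus at least $g(0)/4\ge\frac1{16}\int_0^1g$. ∎

## 3. Problem statement

For $n\ge2$, consider the plant of [1],

$$\dot x_i=x_{i+1}+d_i\quad(i<n),\qquad \dot x_n=u+d_n,$$

and denote its state matrix by $A$. The input is zero before $t_0$, and

$$u(t)=u_k\ \text{ on }[t_k,t_{k+1}),\qquad t_k=(k+\tau_k)h,\qquad 0\le\tau_k\le\eta\le\tfrac12. \tag{3}$$

**Assumption 1.** *The value $u_k$ is a function of $t_0,\dots,t_k$ and of the trajectory $x$ on $[0,t_k]$.*

No linearity, continuity or bound is required, and the controller may depend on $n,h,\eta$. A *scenario* consists of $x(0)$, $d$ and $(\tau_k)$.

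The substitution $(t,x_i,d_i,u)\mapsto(t/h,h^{i-1}x_i,h^id_i,h^nu)$ reduces the problem to $h=1$, which we assume unless $h$ is displayed. Let $\alpha_n(\eta)$ be the supremum of the achievable rates, and let

$$E_n(\eta)=\inf_{\text{controllers}}\ \sup_{\text{scenarios}}\ \limsup_{t\to\infty}|x_1(t)|,$$

where the scenarios have $\|d_1\|_\infty\le1$ and $d_2=\dots=d_n=0$. In the original units, the best rate is $\alpha_n(\eta)/h$ and the best accuracy is $E_n(\eta)h$ times the bound on $|d_1|$. We write $L=\log(1/\eta)$, with $L=\infty$ for $\eta=0$.

With $v_k=u_k-u_{k-1}$ and $u_{-1}=0$, the input contributes $\sum_kv_k\langle t-t_k\rangle$ to $x_1$.

Both impossibility proofs use the following comparison. Let $\eta>0$ and $\alpha\ge0$. Take a family of scenarios in which the delays $\tau_k$, $k\ge k_0$, range freely over $\{0,\eta\}$. Suppose that $M=\sup e^{\alpha t_k}|v_k|$, taken over the family and over $k\ge k_0$, is finite and positive. Select a scenario and an index $k$ at which this quantity is at least $M/2$.

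Keep $x(0)$, $d$ and $\tau_0,\dots,\tau_{k-1}$, put $\tau_j=0$ for $j>k$, and compare $\tau_k=0$ with $\tau_k=\eta$. By causality, one of the two runs contains the selected jump. With time counted from $k$, the difference of their outputs $x_1$ is therefore

$$y(t)=Me^{-\alpha k}\sum_{s\in S}b_se^{-\alpha s}\langle t-s\rangle, \tag{4}$$

where $(b_s)$ satisfies the hypotheses of Lemma 2.

## 4. Control in sampled time

The controller is assembled from a nominal response and a correction of timing errors.

A *profile* is a spline $Y(t)=\sum_{j\ge0}\kappa_j\langle t-j\rangle$ with rapidly decreasing real coefficients, such that $\sum_j\kappa_je^{-\mathrm ij\xi}=(\mathrm i\xi)^n+O(\xi^N)$ as $\xi\to0$. Equivalently, $\sum_j\kappa_j(t-j)^n/n!\equiv1$. Hence $Y-1$ and its first $n$ derivatives decrease rapidly as $t\to\infty$. Put

$$J=\int_0^\infty\big(|1-Y|+|Y'|\big)\,dt.$$

For $\varrho\ge1$, a *$\varrho$-corrector* is a family of real sequences $(q_j(\tau))_{j\ge0}$, $0\le\tau\le\eta$, with the following properties. Writing $\bar q_j=\sup_\tau|q_j(\tau)|$, the sequence $\varrho^j\bar q_j$ is rapidly decreasing, and

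$$\sum_j\varrho^j\bar q_j\le\tfrac12,\qquad \Theta_\tau(\xi):=e^{-\mathrm i\tau\xi}-1+\sum_jq_j(\tau)e^{-\mathrm ij\xi}=O(\xi^N).$$

For $\eta=0$ we take $q=0$. Define

$$\phi_\tau(t)=\langle t-\tau\rangle-\langle t\rangle+\sum_jq_j(\tau)\langle t-j\rangle,\qquad \Omega=\sup_t\sum_k\sup_\tau|\phi_\tau(t-k)|.$$

The condition on $\Theta_\tau$ gives $\phi_\tau(t)=-\sum_{j>t}q_j(\tau)(t-j)^n/n!$ for $t\ge1$. Thus $\varrho^t\phi_\tau^{(i)}(t)$ decreases rapidly for $i\le n$, uniformly in $\tau$, and $\hat\phi_\tau=\Theta_\tau/(\mathrm i\xi)^N$.

**Lemma 3.** *A profile and a $\varrho$-corrector define a linear controller, using only the pairs $(t_k,x(t_k))$, for which the loop is ISS with $\beta(t)=O(\varrho^{-t})$, and*

$$\limsup_{t\to\infty}|x_1(t)|\le(1+\eta)\big(J+2+2\Omega\|\kappa\|_{\ell^1}\big)\|d_1\|_\infty+C_*\max_{i\ge2}\|d_i\|_\infty. \tag{5}$$

*If $\eta=0$ and $d=0$, then $x(t)=0$ for $t\ge n$.*

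*Proof.* Put $\zeta_0=x(t_0)$ and $\zeta_k=\int_{t_{k-1}}^{t_k}e^{A(t_k-s)}d(s)ds$ for $k\ge1$. These vectors can be computed from the samples and past inputs. Let $w_0=0$, and let $w_k$ be the first component of $\zeta_k$ for $k\ge1$. There is a unique expansion

$$P_k(t):=\big(e^{A(t-t_k)}\zeta_k\big)_1-w_k=\sum_{j=0}^na_{k,j}\frac{(t-k-j)^n}{n!}.$$

Set $a_{k,j}=0$ for $j>n$, and define the jumps of the input by

$$v_k^0=-\sum_{i=0}^k(\kappa_{k-i}w_i+a_{i,k-i}),\qquad v_k=v_k^0+\sum_{j=0}^kq_j(\tau_{k-j})v_{k-j}.$$

The last equation determines $v_k$ at time $t_k$, because $|q_0|\le1/2$. It implies that $|v|$ is dominated by the convolution $r*|v^0|$, where $r=\sum_{i\ge0}\bar q^{*i}$ and $\sum_j\varrho^jr_j\le2$. It also implies

$$\sum_kv_k\langle t-t_k\rangle=\sum_kv_k^0\langle t-k\rangle+\sum_kv_k\phi_{\tau_k}(t-k).$$

Consequently, on $(t_l,t_{l+1})$ we have $x(t)=(X,X',\dots,X^{(n-1)})^\top+\int_{t_l}^te^{A(t-s)}d(s)ds$, where

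$$X(t)=\sum_kw_k\big[\mathbf 1_{t\ge t_k}-Y(t-k)\big]+\sum_k\Big[P_k(t)\mathbf 1_{t\ge t_k}-\sum_ja_{k,j}\langle t-k-j\rangle\Big]+\sum_kv_k\phi_{\tau_k}(t-k).$$

The second bracket vanishes outside $[k,k+n]$, and the other kernels decrease rapidly together with their derivatives. If $d=0$, then $w=0$ and $v^0$ is supported in $\{0,\dots,n\}$. This proves the stability assertions.

For $k\ge1$, the polynomial $P_k$ depends only on $d_2,\dots,d_n$. The contribution of $d_1$ to $w_k$, and to the integral over $[t_l,t]$, is at most $(1+\eta)\|d_1\|_\infty$. Finally, $|1-Y(s)|\le\int_s^{s+1}(|1-Y|+|Y'|)$ for $s\ge0$, so

$$\sum_k|\mathbf 1_{t\ge t_k}-Y(t-k)|\le J+1.$$

These estimates give (5). ∎

Correctors are obtained from the measures

$$\nu_\tau(dr)=\frac{\sin\pi\tau}{\pi}\frac{r^\tau}{1+r}\,dr\le\eta(1+r)^{\eta-1}dr,\qquad r>0,\quad 0\le\tau\le\eta.$$

**Lemma 4.** *Let $0<\eta\le1/e$, $1\le\varrho\le1/\eta$ and $0<\sigma\le1/4$. Let $R$ be holomorphic in the unit disc and smooth on its closure, with a holomorphic extension to a neighbourhood of $\{|z+1|\le2\sigma\}$. Suppose that $R\ge1$ on $[-1-\sigma,0]$ and that $R$ vanishes to order at least $n$ at $1/\varrho$. Put*

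$$B_j=\max\Big(\|R\|_{C^j},\ \max_{|z+1|\le2\sigma}|R(z)|\Big).$$

*If $\eta LB_1\sigma^{-2}$ is below an absolute constant, a $\varrho$-corrector exists. For $\varrho=1$ it satisfies $|\Theta_\tau^{(j)}|\le C(1+\eta LB_2\sigma^{-3})$ for $j\le2$, and*

$$\Theta_\tau(\xi)=-(1-z)R(z)\int_0^{1+\sigma}\frac{\nu_\tau(dr)}{(z+r)R(-r)},\qquad z=e^{-\mathrm i\xi},\quad|\xi|<\pi. \tag{6}$$

*Proof.* Let $\chi(r)=1/R(-r)$ for $0\le r\le1+\sigma$, and $\chi(r)=0$ for larger $r$. The function

$$T_r(z)=\frac{1-\chi(r)R(z)}{z+r}$$

is holomorphic in the disc, and

$$\|T_r\|_{C^j}\le C_jB_j\sigma^{-j-1}/(1+r). \tag{7}$$

Indeed, let $|z|=1$. If $|z+r|\ge\sigma/4$, then $|z+r|\ge c\sigma(1+r)$ and Leibniz's rule applies. Otherwise $|r-1|<\sigma/4$ and $|z+1|<\sigma/2$. In that case the maximum principle gives $|T_r|\le2B_j/\sigma$ on the disc of radius $2\sigma$ about $-1$, and Cauchy's estimates apply.

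Define real coefficients $q_j(\tau)$ by

$$\sum_jq_j(\tau)\varrho^jz^j=(\varrho^{-1}-z)\int_0^\infty T_{r/\varrho}(z)\,\nu_\tau(dr).$$

Splitting at $r=\varrho$ and using $\varrho^\eta\le e^{1/e}$, we find

$$\int_0^\infty\frac{\eta(1+r)^{\eta-1}}{1+r/\varrho}\,dr\le C\eta L.$$

The majorant of $\nu_\tau$ is independent of $\tau$. Hence (1) and (7) give $\sum_j\varrho^j\bar q_j\le C\eta LB_1\sigma^{-2}$, the rapid decrease, and the bound on $\Theta_\tau^{(j)}$.

Euler's integral $\int_0^\infty r^{\tau-1}(\lambda+r)^{-1}dr=\pi\lambda^{\tau-1}/\sin\pi\tau$ yields

$$1-\lambda^\tau=(1-\lambda)\int_0^\infty\frac{\nu_\tau(dr)}{\lambda+r},\qquad\lambda\notin(-\infty,0].$$

For $\lambda=e^{-\mathrm i\xi}$, $|\xi|<\pi$, it follows that

$$\Theta_\tau(\xi)=-(1-\lambda)R(\lambda/\varrho)\int_0^\infty\frac{\chi(r/\varrho)}{\lambda+r}\,\nu_\tau(dr).$$

This is $O(\xi^N)$, and it reduces to (6) when $\varrho=1$. ∎

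## 5. The best convergence rate

**Theorem 1.** *There is an absolute constant $\eta_0>0$ such that, for all $n\ge2$ and $0<\eta\le\eta_0$,*

$$\frac{L-5\log L}{n}\le\alpha_n(\eta)\le\frac{L+5\log L}{n}.$$

*The rate on the left is achieved by a linear controller for which the loop is ISS.*

Since $\alpha_n$ is nonincreasing in $\eta$, it is finite for every $\eta>0$. Thus no controller satisfies a hyperexponential estimate uniformly over the schedules (3).

*Proof.* For $\alpha>0$ put $\varrho=e^\alpha$, $a=1/\varrho$ and $G(z)=(a-z)/(1-az)$. On the unit circle, $|G|=1$ and $|1-z|\le2|1-az|$, so

$$|1-z|^2|G'(z)|\le4(1-a^2)\le8\alpha. \tag{8}$$

*Construction.* Let $n\alpha=L-5\log L$, $\sigma=1/L$ and $R=\varrho^n(1-z)^2G^n$. Then

$$R(-r)=(1+r)^2\Big(\frac{1+\varrho r}{1+ar}\Big)^n\ge1\qquad(r\ge0).$$

On $|z+1|\le1/2$ we have $|G'/G|\le4\alpha$, so $|R|\le C\varrho^n$ on $|z+1|\le2\sigma$. Together with (8), this gives $B_1\le CL\varrho^n$. Therefore $\eta LB_1\sigma^{-2}\le C/L$, and Lemma 4 supplies a $\varrho$-corrector for large $L$. Apply Lemma 3 with the profile $\sum_j\kappa_jz^j=(1-z)^n$.

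*Impossibility.* Let $n\alpha=L+5\log L$, and suppose a controller has rate $\alpha$. Fix $x(0)\ne0$ and $d=0$, and allow all sequences $\tau_k\in\{0,\eta\}$. Since $u_k$ is a difference quotient of $x_n$ over an interval of length at least $1/2$, the number $M=\sup e^{\alpha t_k}|v_k|$ is finite. It is positive because the uncontrolled state does not tend to zero.

The function $y$ in (4) and its first $n$ derivatives decay exponentially. Integration by parts therefore gives

$$\sum_{s\in S}b_sa^sP(s)=0\qquad\text{for every polynomial $P$ of degree at most $n$}. \tag{9}$$

Take $f=f_1=(1-z)^2G^{-N}$ and $g(r)=f(-r)$. The residue in (2) has the form $a^tP(t)$ with $\deg P\le n$. By (9), the left side of the inequality in Lemma 2 vanishes.

On the other hand, $N\alpha\le CL$, so (8) gives $\|f_1\|_{C^1}\le CL$. The logarithmic derivative of $1/G(-r)=(1+ar)/(a+r)$ lies in $[-2\alpha\varrho,0]$. Hence $g\le4g(0)$, and $g(r)\ge c\varrho^N$ for $r\le1/(\varrho L)$. Since $(\varrho L)^\eta\le C$, Lemma 2 yields

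$$0\ge c\eta\varrho^N(\varrho L)^{-1}-CL=cL^4-CL.$$

This is false for large $L$. ∎

## 6. The best accuracy

For $0<\omega\le\pi$, define

$$F(\omega)=\gamma+\frac1\pi\int_\omega^\pi\frac{\cot(\theta/2)}{\theta}\,d\theta,\qquad \gamma=\frac1\pi\int_0^{\pi/2}\Big(\frac1{\sin^2\theta}-\frac{\cot\theta}{\theta}\Big)d\theta=0.3800\ldots,$$

and put $\omega_*=\pi\min(1,L/n)$.

**Theorem 2.** *For every $\varepsilon>0$ there are $n_\varepsilon$ and $\eta_\varepsilon>0$ such that*

$$(1-\varepsilon)\,nF(\omega_*)\le E_n(\eta)\le(1+\varepsilon)\,nF(\omega_*)$$

*whenever $n\ge n_\varepsilon$ and $0\le\eta\le\eta_\varepsilon$. The upper bound is achieved by a controller of Lemma 3.*

The theorem has the following scope.

- No relation between $n$ and $\eta$ is imposed.
- The controller is linear and tolerates perturbations in every equation. In the original units, $d_2,\dots,d_n$ add at most $C_*\max_{i\ge2}h^i\|d_i\|_\infty$ to the ultimate bound.
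- For $\eta=0$, the same controller removes the initial condition in $n$ steps.

*Proof.* It suffices to consider sequences with $n\to\infty$ and $\eta\to0$. In particular, $1/\omega_*\le n$. From its definition, $F$ satisfies

$$c\le\omega F(\omega)\le C,\qquad|\omega F'(\omega)|\le CF(\omega) \tag{10}$$

with absolute constants. Integration by parts, using $(\cot(\theta/2))'=-1/(1-\cos\theta)$, gives

$$F(\omega)=\frac12-\frac1\pi\int_0^\pi\frac{\varphi_\omega(\theta)}{1-\cos\theta}\,d\theta,\qquad\varphi_\omega(\theta)=\log\frac{\min(|\theta|,\omega)}{2|\sin(\theta/2)|}. \tag{11}$$

Steps 1–3 prove the lower bound: jitter limits the jumps of the input, and limited jumps force a delay. Steps 4–6 construct the controller.

**Step 1: a uniform bound after a finite history.** Suppose that, along a subsequence, some controllers ensure $\limsup|x_1|<E:=\vartheta_0nF(\omega_*)$, with fixed $\vartheta_0<1$. By (10), we can fix $\delta\in(0,1/2)$ and $\vartheta<1$ such that

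$$E\le\vartheta D,\qquad D=NF(\omega),\qquad\omega=\min\big(\pi,(1-\delta)^{-3}\omega_*\big).$$

Note that $\gamma N\le D\le Cn^2$.

Take $x(0)=0$. On each interval $[k,k+1)$ choose $\tau_k\in\{0,\eta\}$ and a constant $d_1\in\{-1,1\}$. There is a finite history, of length $k_0$ say, all of whose continuations satisfy $|x_1(t)|\le E$ for $t\ge k_0$. Otherwise we could extend a history repeatedly past a violation and obtain $\limsup|x_1|\ge E$.

Let $M=\sup|v_k|$ over these continuations and over $k\ge k_0$. On $[k+\eta,k+1]$, the output is a polynomial of degree at most $n$, bounded by $E$, whose $n$th derivative is $u_k$. Hence $M<\infty$.

**Step 2: if $\omega<\pi$, then $M\le\omega^N$ for large $n$.** Here $\eta>0$ and $\omega_*=\pi L/n$, and we may assume $M>0$. Put $\omega_0=(1-\delta)\omega$. Fix a smooth even function $\ell$, supported in $(-1,1)$ and nonincreasing on $[0,\infty)$, such that

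$$0\le\ell(r)\le\log(1/r)\quad(0<r\le1),\qquad\int_0^1\ell\ge1-\delta.$$

Let $\Lambda=\mathcal H[\ell(\cdot/\omega_0)]$ and $H=N\Lambda(0)$, so that $L/(1-\delta)\le H\le CL$. Define

$$f=(1-z)^2e^{N\Lambda},\qquad f_1=(1-z)^2e^{-N\overline\Lambda},\qquad g(r)=f(-r).$$

Lemma 1(b) gives $e^{H(1-2r)}\le g(r)\le4g(0)$. Also $\theta^2|\partial_\theta\Lambda|\le C\omega_0$, by Lemma 1(a) for $|\theta|\le2\omega_0$ and by Lemma 1(b) elsewhere. Since $\operatorname{Re}\Lambda\ge0$, we get $\|f_1\|_{C^1}\le CL$.

Put $p=\mathcal T(f-f_1)$, and take $y$ and $(b_s)$ from (4) with $\alpha=0$. By (2) and Lemma 2, for some $i\in\{0,1\}$,

$$\Big|\sum_sb_s\,p(s+i)\Big|\ge c\eta e^HH^{-2}-CL\ge ce^{\delta L}L^{-2}-CL\ge1. \tag{12}$$

On the circle, $f=f_1$ wherever $\operatorname{Re}\Lambda=0$. Thus $f-f_1$ is smooth and supported in $|\theta|<\omega_0$, and $p$ is a Schwartz function. The derivatives of $f-f_1$ of order at most two are bounded by $n^Ce^{N\ell(\theta/\omega_0)}$, while $|\theta|e^{\ell(\theta/\omega_0)}\le\omega_0$ on its support. It follows that $\theta^N(f-f_1)$ has $C^2$ norm at most $n^C\omega_0^N$. By (1), $\|p^{(N)}\|_1\le n^C\omega_0^N$.

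Now $|y|\le2E$, and the distribution $y^{(N)}$ consists of masses $Mb_s$ at the points $s\in S$. Therefore (12) gives

$$M\le\Big|\int y(t)p^{(N)}(t+i)\,dt\Big|\le2En^C(1-\delta)^N\omega^N\le\omega^N$$

for large $n$.

**Step 3: the forced delay.** Continue the history with $\tau_k=0$, once with $d_1\equiv1$ and once with $d_1\equiv-1$. With time counted from $k_0$, half the difference of the outputs is $t-y(t)$, where now

$$y(t)=\sum_{k\ge0}a_k\langle t-k\rangle,\qquad|a_k|\le M,\qquad|t-y(t)|\le E\quad(t\ge0). \tag{13}$$

Let $V(s)=\sum_ka_ke^{-ks}=s^N\mathcal Ly(s)$ and $a=1/D$. For $s=a+\mathrm i\theta$, $|\theta|\le\pi$, the last bound in (13) gives $|\mathcal Ly(s)|\le2D^2$. If $\omega<\pi$, Step 2 also gives $|V(s)|\le2D\omega^N$. In either case,

$$|V(s)|\le2D^2|s|^N\min(1,\omega/|\theta|)^N.$$

Moreover,

$$\Big|\frac{s}{1-e^{-s}}\Big|^2=e^a\frac{a^2+\theta^2}{4\sinh^2(a/2)+4\sin^2(\theta/2)}\le e^a\frac{\theta^2}{4\sin^2(\theta/2)}.$$

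The function $U(s)=V(s)/(1-e^{-s})^N$ is holomorphic in the variable $e^{-s}$ on the unit disc. Subharmonicity of $\log|U|$ gives, for $r>0$,

$$\log|U(a+r)|\le\log(2D^2)+\frac{Na}2+\frac N\pi\int_0^\pi\frac{\sinh r}{\cosh r-\cos\theta}\,\varphi_\omega(\theta)\,d\theta.$$

For $r\le1$, the kernel differs from $r/(1-\cos\theta)$ by at most $Cr^3/(\theta^2(r^2+\theta^2))$. Since $|\varphi_\omega(\theta)|\le C\theta^2/\omega^2$, formula (11) shows that the last term is

$$Nr\big(\tfrac12-F(\omega)\big)+O(Nr^2/\omega^2).$$

Take $r=\lambda/D$ with fixed $\lambda>0$. The error is $O(\lambda^2/N)$ by (10). Using $\log((1-e^{-s})/s)=-s/2+O(s^2)$, we obtain

$$D^{-2}\big|\mathcal Ly\big((1+\lambda)/D\big)\big|\le2e^{-\lambda+o(1)}.$$

The functions $t-y(Dt)/D$ are bounded by $\vartheta$, so a subsequence has a weak-$*$ limit $t-y_\infty(t)$ in $L^\infty(0,\infty)$. Then $|t-y_\infty(t)|\le\vartheta$ almost everywhere, and $|\mathcal Ly_\infty(1+\lambda)|\le2e^{-\lambda}$ for all $\lambda>0$.

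It follows that $\int_0^1y_\infty(t)e^{s(1-t)}dt$ is bounded on the positive real axis. It is also an entire function of exponential type, bounded in the closed left half-plane. The Phragmén–Lindelöf principle in the two remaining quadrants shows that it is bounded, hence constant. It tends to zero as $s\to-\infty$, so $y_\infty=0$ almost everywhere on $[0,1]$. This contradicts $\vartheta<1$ and proves the lower bound.

**Step 4: a family of filters.** Now fix any $\delta\in(0,1/2)$. Choose a smooth concave function $\mu$ on $[0,\infty)$ that equals $r$ on $[0,1-\delta]$ and is constant on $[1,\infty)$. For $0<\omega\le(1-\delta)\pi$ and $|\theta|\le\pi$, put

$$m(\theta)=\omega\mu(|\theta|/\omega),\qquad\bar m=m(\pi),\qquad\varphi=\log\frac{m(\theta)}{2|\sin(\theta/2)|}.$$

Then $(1-\delta)\omega\le\bar m\le\omega$ and $\varphi_{(1-\delta)\omega}\le\varphi\le\varphi_\omega$. Define

$$W(z)=(1-z)e^{\mathcal H\varphi(z)}=\bar m\,e^{-\mathcal H[\log(\bar m/m)](z)}.$$

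Lemma 1(a) applies to $\varphi$. Lemma 1(b) applies to $\log(\bar m/m)$, whose mean is at most $\omega/\pi$, because concavity gives $\bar m/m(\theta)\le\omega/|\theta|$ for $|\theta|\le\omega$.

On the circle $|W|=m$, and Leibniz's rule gives $|\partial_\theta^jW|\le C\omega^{1-j}$ for $j\le3$. The function $K(\xi)=W(e^{-\mathrm i\xi})/(\mathrm i\xi)$ therefore satisfies

$$K(0)=1,\qquad|K|\le1,\qquad|K^{(j)}(\xi)|\le C\omega^{-j}\min(1,\omega/|\xi|)\quad(j\le2,\ \xi\in\mathbb R). \tag{14}$$

For $|\xi|\le\omega$, the last bound follows by writing $\mathrm iK(\xi)$ as the mean over $[0,\xi]$ of the derivative of the numerator. Computing $(\mathcal H\varphi)'(1)$ along the radius and using (11), we get

$$\Delta:=\mathrm iK'(0)=\frac12-\frac1\pi\int_0^\pi\frac{\varphi(\theta)}{1-\cos\theta}\,d\theta\in\big[F(\omega),F((1-\delta)\omega)\big].$$

**Step 5: the profile.** Take $\sum_j\kappa_jz^j=W(z)^n$. This defines a profile with $\widehat{Y'}=K^n$. By (1) and (14),

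$$\|\kappa\|_{\ell^1}\le Cn\omega^{n-1},\qquad\|Y'\|_1\le C\sqrt n. \tag{15}$$

Let $K_0=e^{\mathrm i\Delta\xi}K$. Since $K_0'(0)=0$ and $\Delta\le C/\omega$, we have $|K_0'|\le C\min(|\xi|/\omega^2,1/\omega)$. The Fourier transform of $Y(t+n\Delta)-\mathbf 1_{t\ge0}$ is $Z=(K_0^n-1)/(\mathrm i\xi)$, and

$$|Z|\le\min\big(2/|\xi|,\ Cn|\xi|/\omega^2\big),\qquad|Z'|\le Cn\omega^{-2}\min(1,\omega/|\xi|).$$

Thus $\|Z\|_2\le Cn^{1/4}\omega^{-1/2}$ and $\|Z'\|_2\le Cn\omega^{-3/2}$. By (1) and (15),

$$J\le nF((1-\delta)\omega)+Cn^{5/8}/\omega. \tag{16}$$

**Step 6: the corrector.** If $\eta=0$, then $\Omega=0$. Otherwise take $W$ with $\omega=\omega_1:=(1-\delta)\omega_*$, and put

$$R=(1-z)^2\big(W/W(0)\big)^n,\qquad\varrho=1,\qquad\sigma=1/L.$$

By Lemma 1(b), $R\ge1$ on the negative axis. Also

$$\big(\bar m/W(0)\big)^n\le e^{n\omega_1/\pi}\le e^{(1-\delta)L}.$$

For large $L$, the disc $|z+1|\le2\sigma$ stays at distance at least $c$ from $\Gamma$. There $|W'/W|\le C\omega_1$, and hence $|W/\bar m|^n\le C$. On the circle, $\theta^2|\partial_\theta W|/\bar m\le C\omega_1$, by Step 4 for $|\theta|\le2\omega_1$ and by Lemma 1(b) elsewhere. Consequently,

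$$B_1\le CLe^{(1-\delta)L},\qquad B_2\le n^Ce^{(1-\delta)L}.$$

Since $L^4e^{-\delta L}\to0$, Lemma 4 gives a corrector with $|\Theta_\tau^{(j)}|\le n^C$ for $j\le2$.

For $|\xi|\ge\omega_1$, it follows that $|\hat\phi_\tau^{(j)}|\le n^C|\xi|^{-N}$. For $|\xi|\le\omega_1$, formula (6) gives

$$\hat\phi_\tau(\xi)=-\frac{(1-z)^3}{\mathrm i\xi}\,\frac{K(\xi)^n}{W(0)^n}\int_0^{1+\sigma}\frac{\nu_\tau(dr)}{(z+r)R(-r)}.$$

Here $|z+r|\ge c$, so the integral and its first two derivatives are $O(\eta)$. As $\eta W(0)^{-n}\le\bar m^{-n}$, we obtain $\|\hat\phi_\tau\|_1+\|\hat\phi_\tau''\|_1\le n^C\bar m^{-n}$. By (1),

$$\Omega\le n^C\big((1-\delta)^2\omega_*\big)^{-n}.$$

Finally, use the profile of Step 5 with $\omega=(1-\delta)^3\omega_*$. Then (15) gives $\Omega\|\kappa\|_{\ell^1}\le n^C(1-\delta)^n\to0$, and (5) and (16) yield

$$E_n(\eta)\le(1+\eta)\Big(nF\big((1-\delta)^4\omega_*\big)+Cn^{5/8}/\omega_*\Big).$$

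Since $\delta$ is arbitrary, (10) proves the upper bound. ∎

## 7. Special cases

### 7.1. Periodic sampling and small jitter

The function $F$ is strictly decreasing, $F(\pi)=\gamma$, and $F(\omega)\sim2/(\pi\omega)$ as $\omega\to0$. Theorem 2 therefore gives the following equivalents as $n\to\infty$.

| Relative jitter | $E_n(\eta)$ |
|---|---|
| $0\le\eta\le e^{-n}$ | $\gamma n$ |
| $\eta=e^{-\lambda n}$, with fixed $0<\lambda<1$ | $F(\pi\lambda)\,n$, where $F(\pi\lambda)>\gamma$ |
| $\eta\to0$ and $\log(1/\eta)=o(n)$ | $\dfrac{2n^2}{\pi^2\log(1/\eta)}$ |

On the exponential scale, $e^{-n}$ is thus the exact clock precision needed to retain the accuracy of periodic sampling.

### 7.2. Arbitrary order and aperiodic sampling

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $0\le\eta\le1/2$,*

$$c\,(n+n^2/L)\le E_n(\eta)\le C\,(n+n^2/L).$$

*If (3) is replaced by all schedules with $0\le t_0\le h$, $0<t_{k+1}-t_k\le h$ and $t_k\to\infty$, the best accuracy lies between $cn^2h$ and $Cn^2h$.*

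*Proof.* Take $\varepsilon=1/2$ in Theorem 2, and an integer $l\ge2$ with $1/l\le\min(\eta_0,\eta_\varepsilon)$. The construction in Theorem 1 and (5) show that $E_n(1/l)$ is finite for every $n$. Hence $E_n(1/l)\le Cn^2$ by Theorem 2. Also $E_n(\eta)\ge1$: in (13), causality gives $a_0=0$, so $y(1)=0$.

For an aperiodic schedule, update only at the first instant in each interval $[klh,klh+h]$. The retained instants satisfy (3) with period $lh$ and jitter $1/l$, which gives accuracy $Cn^2h$. This also proves $E_n(1/2)\le Cn^2$.

For $n\ge n_\varepsilon$ and $\eta\le1/l$, the first assertion follows from Theorem 2 and (10). Monotonicity in $\eta$ and the bounds just obtained cover the other cases. Finally, the aperiodic class contains (3) with period $2h/3$ and $\eta=1/2$, which gives its lower bound. ∎

## 8. Illustrative examples

**Example 1 (holding the implicit Euler input).** For $n=3$ and $h=1$, the limit recursion of [1] is $x^+=(0,-x_1,-x_1-x_2)^\top$. It is the implicit Euler model of the chain with the input $u=-(x_1+x_2+x_3)$. Holding this input on the plant gives instead

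$$x^+=\begin{bmatrix}5/6&5/6&1/3\\-1/2&1/2&1/2\\-1&-1&0\end{bmatrix}x.$$

The characteristic polynomial $z^3-\frac43z^2+\frac53z-\frac13$ has a root in $(0,1/4)$. The product of the other two roots exceeds $4/3$, so this realization is unstable even without jitter. By scaling, the same holds for every $h$.

**Example 2 (an announced schedule).** Suppose an aperiodic schedule with gaps at most $h$ is known in advance, and take $x(0)=0$ and $d_2=\dots=d_n=0$. Let $\mathcal B_k$ be the B-spline of degree $n$ with knots $t_k,\dots,t_{k+n+1}$, normalized to form a partition of unity. The input

$$u=-\sum_k\Big(\int_0^{t_k}d_1\Big)\mathcal B_k^{(n)}$$

is held between samples and is computable from past measurements. The splines are nonnegative and sum to one for $t\ge t_n$, so $|x_1(t)|\le(n+1)h\|d_1\|_\infty$ there. The additional factor $n$ in Corollary 1 is therefore caused by the unpredictability of the schedule.

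## 9. Conclusions

For a chain driven through a hold, any positive jitter limits the guaranteed convergence to an exponential rate. The smallest guaranteed effect of a unit perturbation in the first equation has order $(n+n^2/\log(1/\eta))h$. Linear controllers attain the leading term of the rate as $\eta\to0$, and that of the accuracy as $n\to\infty$ and $\eta\to0$.

The constructions use exact state samples, exact time stamps and unbounded memory. For $\eta>0$, the two optima are approached by different controllers. The trade-off between them, and the leading constant of $E_n(\eta)$ at a fixed positive jitter, are not determined here.
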